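# THE COMPLEXITY OF UNCOVERING THE SIGN STRUCTURE BEHIND EXACT SEMIDEFINITE RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sojoudi and Lavaei proved that the semidefinite relaxation of a quadratic optimization problem is exact when a weighted graph built from its coefficients satisfies certain sign conditions. Exactness survives every invertible linear change of variables, but these conditions do not. This work studies whether the dependence on coordinates can be removed. For two real quadratic forms, it is shown that suitable coordinates always exist. For three forms, deciding whether some change of variables produces the real sign-and-cycle condition, or its complex counterpart, is complete for the existential theory of the reals, and hence NP-hard. When the number of forms is part of the input, the hardness extends to acyclic sign definite graphs and to the most general complex condition of Sojoudi and Lavaei. In contrast, if a real problem has the hidden structure and some nonnegative combination of its forms is positive definite, then a global solution can be recovered without finding the coordinates. As an application, it is proved that deciding whether two Hermitian matrices are simultaneously stoquastic is complete for the existential theory of the reals.

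**Key words.** quadratic optimization, semidefinite programming, simultaneous congruence, Z-matrices, existential theory of the reals

**AMS subject classifications.** 90C20, 90C22, 90C60, 15A21, 15B48

## 1. Introduction

The semidefinite programming (SDP) relaxation of a quadratically constrained quadratic program (QCQP) is exact if all data matrices have nonpositive off-diagonal entries [7]. Sojoudi and Lavaei [15] developed this fact into a theory of *generalized weighted graphs*, in which each edge carries the set of coefficients of one cross term. In the real case, their condition asks that the weights on each edge have a common sign and that each cycle have an even number of positive edges. They also gave several conditions for complex variables. Such conditions remain building blocks of recent exactness results [9].

These conditions are read from the entries of the data matrices, whereas the SDP relaxation does not depend on the choice of basis. Each condition therefore has an immediate strengthening: it is enough that it hold in *some* basis. The strengthened condition is useful as a test only if the existence of that basis can be decided.

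This paper shows where that improvement stops. For real problems with two quadratic forms, the basis always exists. With three forms, as in a homogeneous QCQP with two constraints, deciding its existence is as hard as deciding the solvability of an arbitrary system of real polynomial equations. The problem is stated formally in the next section, and the results are listed in Section 2.4.

## 2. Problem Statement and Contributions

### 2.1. Notations

NOTATION 1. The field $\mathcal D$ is $\mathbb R$ or $\mathbb C$. The symbols $M^T$, $M^H$ and $\otimes$ denote the transpose, conjugate transpose and Kronecker product. The vectors $e_i$ are the standard basis vectors, and $\mathrm i$ is the imaginary unit. A unitary matrix over $\mathbb R$ is an orthogonal matrix.

NOTATION 2. The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP.

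DEFINITION 1. A *Z-matrix* is a real symmetric matrix whose off-diagonal entries are nonpositive.

DEFINITION 2. A finite set of numbers *lies on a ray* if its elements are nonnegative multiples of one number. A real set is *sign definite over* $\mathbb R$ if it lies on a ray. A complex set is *sign definite over* $\mathbb C$ if it lies in a closed half-plane whose boundary contains the origin.

DEFINITION 3. The *generalized weighted graph* of Hermitian $n\times n$ matrices $M_1,\dots,M_k$ has vertices $1,\dots,n$. A pair $i<j$ is an edge if some $(M_t)_{ij}$ is nonzero, and its weight set is $\{(M_1)_{ij},\dots,(M_k)_{ij}\}$. The graph is *negative* if every $M_t$ is a Z-matrix.

### 2.2. Problem Statement

Let $q(x)=(x^HM_1x,\dots,x^HM_kx)$, and consider

$$\min_{x\in\mathcal D^n} f_0(q(x))\quad\text{s.t.}\quad f_j(q(x))\le 0,\quad j=1,\dots,J, \tag{2.1}$$

where each $f_j$ is nondecreasing in every argument. The matrices are real when $\mathcal D=\mathbb R$. The SDP relaxation replaces $x^HM_tx$ by $\operatorname{trace}\{M_tX\}$ with $X\succeq0$. An invertible substitution $x=Px'$ changes neither optimal value. For a class $\mathfrak G$ of generalized weighted graphs, this leads to the following problem.

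**Hidden($\mathfrak G$):** Given $M_1,\dots,M_k$ with rational real and imaginary parts, decide whether there is an invertible $P\in\mathcal D^{n\times n}$ such that the graph of $P^HM_1P,\dots,P^HM_kP$ belongs to $\mathfrak G$.

Let $\mathfrak Z$ be the class of negative graphs. The real sign-and-cycle condition [15, Theorem 2] holds exactly when the graph becomes negative after the variables are multiplied by suitable signs. Its complex counterpart [15, Theorem 9] is the same statement with multipliers in $\{\pm1,\pm\mathrm i\}$. The multipliers can be absorbed into $P$. Hence, the coordinate-free versions of these two conditions are Hidden($\mathfrak Z$) over $\mathbb R$ and over $\mathbb C$.

### 2.3. Related Work

- Simultaneous tridiagonalization of two symmetric matrices is studied in [14] and applied to SDP exactness in [2]. Theorem 2 below is a variant that also controls the signs.
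- In physics, Z-matrices are called *stoquastic*. Making a local Hamiltonian stoquastic by single-qubit changes of basis is NP-hard [8, 11]. These results rely on the restricted form of the transformation. Unrestricted unitary transformations of several matrices are studied in [4]. To the best of our knowledge, the complexity of that problem had not been determined.
- Placing given vectors in a rotated nonnegative orthant is a completely positive factorization problem. Complete positivity is NP-hard [5], and Shitov [13] proved $\exists\mathbb R$-hardness and universality for nonnegative factorizations. Lemma 1 is a result of this known type, proved here in the form required.
- Encoding many matrices in two is classical for similarity [6]. The new step, Theorem 1, is an encoding that preserves the existence of a sign pattern under arbitrary congruence.

### 2.4. Contributions

Section 3 develops the reductions. Section 4 proves the following for $\mathcal D=\mathbb R$:

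- For $k=2$, the answer to Hidden($\mathfrak Z$) is always yes.
- For $k=3$, Hidden($\mathfrak Z$) is $\exists\mathbb R$-complete.
- With $k$ in the input, Hidden($\mathfrak G$) is $\exists\mathbb R$-hard for every class between the negative stars and the graphs with sign definite weight sets.
- If the answer to Hidden($\mathfrak Z$) is yes and a nonnegative combination of the forms is positive definite, then a solution of (2.1) can be recovered from the relaxation without knowing $P$.

Section 5 treats complex variables, and Section 6 treats unitary changes of basis. Section 7 gives two examples, one of which forces $P$ to involve algebraic numbers of very high degree.

## 3. Reductions for Real and Complex Problems

A *product system* $\Phi$ in the unknown $\xi\in\mathbb R^N$ consists of rational linear inequalities, including $|\xi_i|\le2$, and equations $\xi_i\xi_j=\xi_l$. Solvability in $[1/2,2]^N$ of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$ is $\exists\mathbb R$-complete [1]. Therefore, feasibility of product systems is $\exists\mathbb R$-hard.

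**LEMMA 1.** *Given $\Phi$, one can construct in polynomial time rational vectors $a_1,\dots,a_\rho$ spanning a space $\mathbb R^\nu$, with $\nu\ge4$, such that $\Phi$ is feasible if and only if the cone*

$$\mathcal K=\{p\in\mathbb R^\nu : a_t^Tp\ge0,\ t=1,\dots,\rho\}$$

*contains an orthonormal basis. Every such basis has a vector among whose coordinate ratios a solution of $\Phi$ appears.*

*Proof:* Suppose that $\Phi$ has $\ell$ product equations, and let $\mu=1+N+6\ell$. We first define polyhedra $\mathcal Q_1,\dots,\mathcal Q_\mu\subseteq\mathbb R^\mu$.

Let $\omega(\xi)\in\mathbb R^\mu$ consist of $(1,\xi)$ followed by a block $(1,\xi_i,\xi_j,\xi_l,0,0)$ for each equation $\xi_i\xi_j=\xi_l$. Let $\mathcal Q_1$ consist of the vectors $w=\lambda\omega(\xi)$ such that $\lambda\ge1/(2\mu)$, the vector $\xi$ satisfies the linear inequalities of $\Phi$, and every coordinate of $w$ is at least $-1$. This set is a polyhedron, because these conditions are linear in $(\lambda,\lambda\xi)$. For each equation, add two subspaces supported on its block:

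$$\{(\alpha,\beta,0,0,\alpha,\beta)\},\qquad \{(0,0,\alpha',\beta',\beta',-\alpha')\}.$$

Let the remaining polyhedra be $\mathbb R^\mu$.

Vectors in these two subspaces are orthogonal to $\omega(\xi)$ and to each other exactly when

$$\alpha+\beta\xi_i=0,\qquad \alpha'\xi_j+\beta'\xi_l=0,\qquad \alpha\beta'-\beta\alpha'=0.$$

Both vectors can be nonzero if and only if $\xi_i\xi_j=\xi_l$. Moreover, $\|\omega(\xi)\|\le2\mu$. Thus, $\Phi$ is feasible if and only if there are orthonormal vectors $w_g\in\mathcal Q_g$, $g=1,\dots,\mu$. In that case, coordinate ratios of $w_1$ solve $\Phi$.

Next, the polyhedra are merged into one cone. Set $\nu=4\mu$, with coordinates $(r_g,s_g,t_g)_{g=1}^{\mu}$ and $w\in\mathbb R^\mu$. Define $\mathcal K$ by

$$r_g\ge|s_g|,\qquad r_g\ge|t_g|,\qquad g=1,\dots,\mu, \tag{3.1}$$

and, for every inequality $b^Tw\ge\beta$ in the description of $\mathcal Q_g$, by

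$$b^Tw-\beta r_g+(\|b\|_1+|\beta|)\Big(2r_g-s_g-t_g+\sum_{h\ne g}r_h\Big)\ge0. \tag{3.2}$$

The normals span $\mathbb R^\nu$, due to (3.1) and the coordinate bounds in $\mathcal Q_1$.

For vectors $w_1,\dots,w_\mu$ and signs $\sigma,\tau$, let $p(g,\sigma,\tau)$ have coordinates

$$(r_g,s_g,t_g)=\tfrac12(1,\sigma,\tau),\qquad w=\tfrac12\sigma\tau w_g, \tag{3.3}$$

with all other triples zero. These $4\mu$ vectors are orthonormal if and only if the $w_g$ are. In that case, (3.2) reduces to $b^Tw_g\ge\beta$ at $p(g,1,1)$ and holds automatically at the other vectors. It remains to show that every orthonormal basis in $\mathcal K$ has the form (3.3).

Arrange the basis as the columns of an orthogonal matrix, and let $R_g,S_g,T_g$ be the rows corresponding to $r_g,s_g,t_g$. These rows have equal norms, so (3.1) gives $R_g=|S_g|=|T_g|$ entrywise. The rows $R_g$ are nonnegative and orthogonal, so their supports are disjoint. The squared entries of $R_g$ in the columns where $(S_g,T_g)$ has signs $(\sigma,\tau)$ sum to

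$$\tfrac14(R_g+\sigma S_g)\cdot(R_g+\tau T_g)=\tfrac14 .$$

Hence, all four sign patterns occur for every $g$. There are only $4\mu$ columns, so each pattern occurs once, with entry $1/2$ in $R_g$. Every row corresponding to $w$ is orthogonal to $R_g,S_g,T_g$, and is therefore proportional to $\sigma\tau$ on these four columns. This proves (3.3). ■

Add a coordinate with index $0$, and extend each $a_t$ by a zero in that coordinate. Let $\mathcal B(\Phi)$ be the list of matrices

$$\pm I,\qquad \pm e_0e_0^T,\qquad -(e_0a_t^T+a_te_0^T),\quad t=1,\dots,\rho. \tag{3.4}$$

**LEMMA 2.** *The following statements hold:*

i) *If $\Phi$ is feasible, then a real orthogonal change of variables makes the graph of $\mathcal B(\Phi)$ a negative star.*

ii) *If an invertible complex $P$ makes every weight set of $\mathcal B(\Phi)$ lie on a ray, then $\Phi$ has a solution consisting of ratios of entries in one column of $P$.*

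*Proof of Part (i):* Take $e_0$ together with an orthonormal basis in $\mathcal K$.

*Proof of Part (ii):* A ray contains no two opposite nonzero numbers. Hence, $P^HP$ and $P^He_0e_0^TP$ are diagonal. It follows that one column is a multiple of $e_0$ and the others form an orthogonal basis of $e_0^\perp$. For each of these other columns $p$, the numbers $a_t^Tp$ lie on a ray. After $p$ is multiplied by a nonzero scalar, they are nonnegative and $\|p\|=1$. Since the $a_t$ span $\mathbb R^\nu$, the rescaled vector is real and belongs to $\mathcal K$. Lemma 1 now applies. ■

The next construction compresses an arbitrary list into three matrices. Consider real symmetric $m\times m$ matrices $B_w$, indexed by the words $w\in\{2,3\}^d$ with $d\ge1$. Any list can be padded with zero matrices to have this form.

Define a tree whose node set $\Lambda$ consists of a root $o$ and all words over $\{2,3\}$ of length at most $d$. Join $o$ to the empty word $\varnothing$ by an edge of color $3$. Join each word $w$ of length less than $d$ to its extension $wt$ by an edge of color $t$, for $t=2,3$. The words of length $d$ are called *leaves*. Let $A_t$ be the adjacency matrix of color $t$, let $E=e_oe_o^T$, and define

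$$\begin{aligned}
M_1&=(I-E)\otimes I_m, & M_3&=-(E+A_3)\otimes I_m+\sum_{w\text{ leaf}}e_we_w^T\otimes B_w,\\
M_2&=(E-A_2)\otimes I_m, & M_4&=-(3E+A_2)\otimes I_m.
\end{aligned} \tag{3.5}$$

The edges of color $2$ form paths that avoid $o$. Thus, $\|A_2\|\le2$ and

$$M_1\succeq0,\qquad 3M_1+M_2\succ0. \tag{3.6}$$

**THEOREM 1.** *The following statements are equivalent, for both $\mathcal D=\mathbb R$ and $\mathcal D=\mathbb C$:*

i) *There is a unitary $Q$ over $\mathcal D$ such that every $Q^HB_wQ$ is a Z-matrix.*

ii) *There is an invertible $P$ over $\mathcal D$ such that $P^HM_tP$ is a Z-matrix for $t=1,2,3$.*

iii) *There is a unitary $P$ over $\mathcal D$ such that $P^HM_tP$ is a Z-matrix for $t=3,4$.*

*Proof:* Statement (i) gives the other two with $P=I\otimes Q$. The converses are proved in the appendix. ■

The matrix $P$ in (ii) need not respect the tensor product or any inner product. The proof first extracts $m$ nonnegative vectors with disjoint supports from the kernel of $M_1$. It then moves them along the tree to any chosen leaf while keeping the supports disjoint.

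## 4. Real-Valued Optimization Problems

Throughout this section, $\mathcal D=\mathbb R$.

**THEOREM 2.** *For every two real symmetric matrices $A$ and $B$, there is an invertible real $P$ such that the graph of $P^TAP,P^TBP$ is negative and is a disjoint union of paths.*

*Proof:* By the canonical form for real symmetric pairs [10], the pair is congruent to a direct sum of blocks of three kinds:

- the $1\times1$ zero pair;
- the forms $\sum_{i=1}^r u_iv_i$ and $\sum_{i=1}^r u_iv_{i+1}$ in $2r+1$ variables;
- regular pencils with one Jordan block for each eigenvalue, finite or infinite.

The first two kinds are already paths with sign definite weights.

For an $r\times r$ block of the third kind, choose $\beta>0$ such that $C=A-\beta B$ is invertible. The matrix $T=C^{-1}B$ has one Jordan block per eigenvalue. Thus, $\mathbb C^r$ can be identified with $\mathcal A=\mathbb C[z]/(\chi)$, where $\chi$ is the characteristic polynomial of $T$ and $T$ acts as multiplication by $z$. Since $CT$ is symmetric, $v^TCv'=\varphi(vv')$ for a linear functional $\varphi$. Since $C$ is invertible, every linear functional on $\mathcal A$ equals $\varphi(g\,\cdot)$ for some $g$. Define

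$$\Delta_j(g)=\det\big[\varphi(gz^{a+b})\big]_{a,b=0}^{j-1},\qquad j=1,\dots,r.$$

Take a monic divisor of $\chi$ of degree $j$, and consider the functional that returns the coefficient of $z^{j-1}$ modulo this divisor. It gives determinant $\pm1$, so $\Delta_j$ is a nonzero polynomial. The units of $\mathcal A$ are dense, and each is a square. Hence, $\Delta_j(v^2)$ is a nonzero polynomial in $v$.

Choose a real $v$ at which none of these $r$ polynomials vanishes. Their values are the leading minors of the Gram matrix of $v,Tv,\dots,T^{r-1}v$ with respect to $C$. The Gram–Schmidt process therefore gives a real $C$-orthogonal basis with $Tp_i\in\operatorname{span}\{p_1,\dots,p_{i+1}\}$ for $i<r$. In this basis, $B$ is tridiagonal and the off-diagonal entries of $A$ are $\beta$ times those of $B$.

All weight sets are now sign definite. Changing the signs of successive basis vectors along each path makes them nonpositive. ■

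One additional form changes the situation completely.

**THEOREM 3.** *Hidden($\mathfrak Z$) is $\exists\mathbb R$-complete for $k=3$, even if the matrices satisfy (3.6).*

*Proof:* The problem asks for matrices $P,P'$ satisfying $PP'=I$ and the polynomial inequalities $(P^TM_tP)_{ij}\le0$ for $i\ne j$. Hence, it belongs to $\exists\mathbb R$.

Given $\Phi$, apply (3.5) to $\mathcal B(\Phi)$ with the smallest possible $d$. The tree has at most four times as many nodes as the list has matrices, so the construction takes polynomial time. By Lemma 2 and Theorem 1, the answer for $M_1,M_2,M_3$ is yes if and only if $\Phi$ is feasible. ■

The condition of [15, Theorem 2] can be checked by a graph search. Its coordinate-free version has no polynomial-time test unless $\mathrm P=\exists\mathbb R$, and does not belong to NP unless $\mathrm{NP}=\exists\mathbb R$.

Knowing that the relaxation is exact does not help. Polyak [12] proved that three real quadratic forms in at least three variables have a convex joint range if some linear combination is positive definite. That range then equals $\{(\operatorname{trace}\{M_tX\})_t:X\succeq0\}$. By (3.6), the relaxation is exact for every instance used in Theorem 3.

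When $k$ may grow, neither requiring acyclicity nor dropping the cycle condition makes the problem easier.

**THEOREM 4.** *Suppose that $\mathfrak G$ contains all negative stars and that its members have only sign definite weight sets. Then Hidden($\mathfrak G$) is $\exists\mathbb R$-hard when $k$ is part of the input.*

*Proof:* By Lemma 2, the answer for $\mathcal B(\Phi)$ is yes if and only if $\Phi$ is feasible. ■

### 4.1. Rank-One Solution without the Hidden Coordinates

The recovery procedure of [15] takes square roots of the diagonal of an SDP solution, so it requires the correct coordinates. This requirement can be avoided. Given an optimal solution $X^0$ of the relaxation of (2.1), consider

$$\min_{X\succeq0}\ \sum_{t=1}^k\operatorname{trace}\{M_tX\}\quad\text{s.t.}\quad \operatorname{trace}\{M_tX\}\le\operatorname{trace}\{M_tX^0\},\quad t=1,\dots,k. \tag{4.1}$$

**THEOREM 5.** *Suppose that $M_1,\dots,M_k$ are simultaneously congruent over $\mathbb R$ to Z-matrices and have a positive definite nonnegative combination $H$. Let $X$ have maximum rank among the optimal solutions of (4.1). Then:*

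i) *If the columns of $W$ form a basis of the range of $X$ and $W^THW=I$, then the matrices $W^TM_tW$ commute. Hence, $W$ can be rotated to make them diagonal.*

ii) *For such a rotated $W$, write $X=WYW^T$. Then $x=W(\sqrt{Y_{11}},\sqrt{Y_{22}},\dots)^T$ is a global solution of (2.1).*

*Proof of Part (i):* The feasible set of (4.1) is nonempty and compact, so $X$ exists. The claim is invariant under congruence. For the proof, we may therefore assume that every $M_t$ is a Z-matrix.

Set $u_i=\sqrt{X_{ii}}$. Since $X_{ij}\le u_iu_j$, the matrix $uu^T$ is feasible for (4.1). It has a strictly smaller objective value than $X$ unless $X_{ij}=u_iu_j$ on every edge. These equalities must therefore hold.

Let $u^1,\dots,u^s$ be the restrictions of $u$ to the connected components of the subgraph induced by its support. Within each component, the Gram vectors of $X$ are positive multiples of each other. Thus, the range of $X$ lies in $\operatorname{span}\{u^1,\dots,u^s\}$. The matrix $\sum_c u^c(u^c)^T$ has rank $s$ and agrees with $X$ on the diagonal and on all edges, so it is also optimal. By maximality of the rank, the range of $X$ equals this span.

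No edge joins two components. Hence, the restrictions of all the forms, including $H$, are diagonal in the basis $u^1,\dots,u^s$. After normalization, this basis differs from $W$ by an orthogonal matrix, which proves the claim.

*Proof of Part (ii):* Since $W^TM_tW$ is diagonal,

$$x^TM_tx=\operatorname{trace}\{M_tX\}\le\operatorname{trace}\{M_tX^0\},\qquad t=1,\dots,k.$$

By monotonicity, $x$ is feasible and attains the value of the relaxation. ■

The procedure uses one additional SDP and one simultaneous diagonalization, and it never finds $P$. Theorem 5 concerns exact solutions and makes no claim about bit complexity.

## 5. Complex-Valued Optimization Problems

Complex variables allow more changes of basis and a weaker notion of sign definiteness. The hardness persists.

**THEOREM 6.** *The following statements hold for $\mathcal D=\mathbb C$:*

i) *Hidden($\mathfrak Z$) is $\exists\mathbb R$-complete for $k=3$, even for real matrices satisfying (3.6).*

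ii) *Suppose that $\mathfrak G$ contains all negative stars and that every weight set of every member lies on a ray. Then Hidden($\mathfrak G$) is $\exists\mathbb R$-hard when $k$ is part of the input.*

iii) *Suppose that $\mathfrak G$ contains all stars with sign definite weight sets. Suppose also that, in every member, all weight sets are sign definite and no edge on a cycle carries two opposite nonzero weights. Then Hidden($\mathfrak G$) is $\exists\mathbb R$-hard when $k$ is part of the input.*

*Proof of Parts (i) and (ii):* Lemma 2 and Theorem 1 allow complex changes of variables. The proofs of Theorems 3 and 4 therefore apply, with $P$ split into real and imaginary parts for membership in $\exists\mathbb R$.

*Proof of Part (iii):* Append to $\mathcal B(\Phi)$ the Hermitian matrices

$$\pm\mathrm i(e_0e_h^T-e_he_0^T),\qquad h=1,\dots,\nu.$$

If $\Phi$ is feasible, the basis of Lemma 2(i) gives a star whose weights have nonpositive real parts. This star belongs to $\mathfrak G$.

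Conversely, suppose that $P$ produces a member of $\mathfrak G$. Choose a column $(\alpha,p)$ whose coordinate $0$, namely $\alpha$, is nonzero. For any other column $(\beta,v)$, the weights between the two include, up to a common conjugation,

$$\pm\bar\alpha\beta,\qquad \pm\mathrm i(\bar\alpha v_h-\bar p_h\beta),\quad h=1,\dots,\nu.$$

They cannot all vanish, since $(\beta,v)\ne0$. The chosen column is thus joined to every other column by an edge that lies on no cycle. Hence, the graph is a star centered at this column.

The star has at least three vertices, so its center is unique. Consequently, $\beta=0$ for every other column. These columns are pairwise nonadjacent and $I$ is in the list, so their vectors $v$ form an orthogonal basis of $\mathbb C^\nu$.

For each such $v$, sign definiteness gives a number $\theta\ne0$ such that $v'=\theta\bar\alpha v$ satisfies

$$\operatorname{Re}\{\pm\mathrm iv'_h\}\le0\quad\text{for all }h,\qquad \operatorname{Re}\{a_t^Tv'\}\ge0\quad\text{for all }t.$$

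Thus, $v'$ is real and belongs to $\mathcal K$. Lemma 1 shows that $\Phi$ is feasible. ■

Part (ii) covers the conditions of [15, Theorems 8, 9 and 10(v)]. For the last of these, one first closes the class under rescaling of the variables, which does not change Hidden($\mathfrak G$).

Part (iii) covers the acyclic condition [15, Theorem 6] and the general decomposition into subgraphs of Types I–IV [15, Theorem 11]. Indeed, in that decomposition every edge on a cycle belongs to a subgraph of Type II, III or IV, so its weights lie on a ray.

## 6. Application to Simultaneous Stoquasticity

Hermitian matrices are *simultaneously stoquastic* if one unitary change of basis turns all of them into Z-matrices [4]. A single matrix always has this property, since it can be diagonalized.

**THEOREM 7.** *Deciding whether two Hermitian matrices with rational real and imaginary parts are simultaneously stoquastic is $\exists\mathbb R$-complete. This remains true for real matrices, with either unitary or orthogonal changes of basis.*

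*Proof:* Membership follows as in Theorem 3, with the equation $P^HP=I$. For hardness, apply (3.5) to $\mathcal B(\Phi)$ and output $M_3,M_4$. Lemma 2 and Theorem 1 show that the answer is yes if and only if $\Phi$ is feasible. ■

The matrices here are given entry by entry. The hardness therefore comes from neither a succinct description nor a locality requirement.

## 7. Examples

**Example 1:** In (3.5), take $m=d=2$ and the four matrices

$$\pm\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad \pm\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

A unitary matrix that turns all four into Z-matrices would diagonalize two noncommuting matrices, which is impossible. Hence, $M_1,M_2,M_3$ are $16\times16$ matrices with entries in $\{0,\pm1\}$ that violate the sign-and-cycle condition in every real or complex basis. Nevertheless, the relaxation of every problem (2.1) built from them is exact, by (3.6) and [12].

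**Example 2:** Consider the product system

$$\xi_0=2,\qquad \xi_i^2=\xi_{i-1},\quad 0\le\xi_i\le2,\qquad i=1,\dots,N.$$

Its only solution has $\xi_N=2^{1/2^N}$, which has degree $2^N$ over $\mathbb Q$. Lemma 1 gives $\nu=O(N)$ and $\rho=O(N^2)$. Thus, (3.5) gives three rational matrices of order $O(N^3)$ that satisfy the real sign-and-cycle condition in some basis.

Let $P$ be any real matrix achieving this, and let $\mathbb F$ be the field generated by its entries. After sign changes, we may assume that $P$ produces Z-matrices. The appendix obtains each column $p_i$ of $Q$ from $Pu_i=e_o\otimes p_i$, where $u_i$ spans the kernel of a principal submatrix of $P^TM_1P$. A multiple of $p_i$ therefore has entries in $\mathbb F$. Lemma 2(ii) gives

$$2^{1/2^N}\in\mathbb F .$$

Hence, no rational change of variables reveals the structure, and neither does one over a real number field of degree less than $2^N$.

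## 8. Conclusions

This work studies the coordinate-free versions of the exactness conditions of Sojoudi and Lavaei. The real sign-and-cycle condition can always be arranged for two forms, while deciding whether it can be arranged for three is $\exists\mathbb R$-complete. With an unbounded number of forms, the hardness extends to their sign definite acyclic, weakly cyclic and composite conditions. Under a definiteness assumption, the real structure can still be exploited without being found.

Two cases remain open. The first is the detection of hidden acyclicity with no sign requirement. The second is the detection of a hidden sign definite forest for a fixed number $k\ge3$ of forms.

## 9. Appendix

This appendix completes the proof of Theorem 1. The *cells* of a Z-matrix are the vertex sets of the connected components of its graph. Two disjoint index sets are *$N$-adjacent* if the matrix $N$ has a nonzero entry between them. Two facts will be used.

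- **(F1)** On each cell, a positive semidefinite Z-matrix either has an entrywise positive inverse or has a one-dimensional kernel spanned by a positive vector. This follows from Perron–Frobenius theory [3, Chapter 6].
- **(F2)** If $N$ is a Z-matrix and $v,v'\ge0$ have disjoint supports, then $v^TNv'\le0$. Equality holds exactly when the supports are not $N$-adjacent.

Write $N_t=P^HM_tP$, and set $L_1=I-E$, $L_2=E-A_2$ and $L_3=-E-A_3$.

*Proof that (ii) implies (i):* In this part, cells are those of $N_1$.

*Step 1: the basis.* The kernel of $M_1$ is $e_o\otimes\mathcal D^m$. By (F1), there are exactly $m$ singular cells $Z_1,\dots,Z_m$, with kernel vectors $u_i\ge0$ whose supports are $Z_i$. Write $Pu_i=e_o\otimes p_i$. For $i\ne j$,

$$u_j^TN_2u_i=p_j^Hp_i,\qquad u_j^TN_3u_i=-p_j^Hp_i.$$

Both numbers are nonpositive by (F2), so they vanish. After positive scaling, $Q=[p_1\ \cdots\ p_m]$ is unitary.

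For $\alpha\in\mathbb R^\Lambda$, define $\phi_i(\alpha)=P^{-1}(\alpha\otimes p_i)$ and $\psi_i(\alpha)=P^H(\alpha\otimes p_i)$. Then

$$\psi_j(\alpha)^H\phi_i(\eta)=\delta_{ij}\,\alpha^T\eta,\qquad N_t\phi_i(\alpha)=\psi_i(L_t\alpha), \tag{9.1}$$

where, for $t=3$, the second identity requires $\alpha$ to vanish on the leaves. In particular,

$$\phi_i(e_o)=u_i,\qquad \psi_i(e_o)=N_2u_i,\qquad u_j^TN_2u_i=\delta_{ij}.$$

For every $\alpha$ and $i\ne j$, one also has

$$\phi_j(\alpha)^HN_3\phi_i(\alpha)=\sum_{w\text{ leaf}}\alpha_w^2\;p_j^HB_wp_i. \tag{9.2}$$

*Step 2: one move along the tree.* Call $\alpha$ *separated* if the vectors $\phi_i(\alpha)$ are real and nonnegative and their supports $S_i$ are pairwise disjoint unions of cells with $Z_i\subseteq S_i$. Call it *anchored* if, in addition, $S_i$ contains the support of $N_2u_i$ for every $i$. The vector $e_o$ is separated.

Consider either of the following cases:

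- (a) $\alpha=e_o$ and $(N,L)=(N_2+N_3,\,L_2+L_3)$;
- (b) $\alpha$ is anchored and vanishes on the leaves, and $(N,L)=(N_t,L_t)$ with $t\in\{2,3\}$.

Set $\eta=-(I-E)L\alpha$. We claim that $\eta+c\alpha$ is anchored for all large $c$.

Let $v_i=\phi_i(\alpha)$ and $y_i=\phi_i(\eta)$. By (9.1),

$$v_j^TNv_i=0,\qquad v_j^TNy_i=0,\qquad j\ne i. \tag{9.3}$$

Thus, $S_i$ and $S_j$ are not $N$-adjacent. Furthermore,

$$N_1y_i=\psi_i(\eta)=-Nv_i+(L\alpha)_o\,N_2u_i. \tag{9.4}$$

The last term is zero in case (a) and is supported in $S_i$ in case (b). Hence, the right side of (9.4) is real. Outside $S_i$, it is positive at the indices that are $N$-adjacent to $S_i$ and zero elsewhere. In particular, it vanishes on $S_j$ for $j\ne i$.

Fix $i$, and let $S_i'$ be the union of $S_i$ and the cells that are $N$-adjacent to it. This set is disjoint from $S_j$ for $j\ne i$, so all added cells are nonsingular. Solving (9.4) cell by cell with (F1) gives

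$$y_i=y_i'+\sum_{j=1}^m\gamma_ju_j ,$$

where $y_i'$ is real, is supported in $S_i'$, and is positive on $S_i'\setminus S_i$. The real part of $\gamma_iu_i$ can be absorbed into $y_i'$, so we take $\gamma_i$ purely imaginary. For large $c$, the vector $v_i'=y_i'+cv_i$ is nonnegative with support exactly $S_i'$.

We now show that every $\gamma_j$ is zero. Since $\eta_o=0$, equation (9.1) gives $u_j^TN_2y_i=0$ for all $j$. Therefore,

$$\gamma_j=-u_j^TN_2y_i'.$$

This number is real, so $\gamma_i=0$. Let $j\ne i$.

- In case (b), the vector $N_2u_j$ is supported in $S_j$, where $y_i'$ vanishes. Thus, $\gamma_j=0$.
- In case (a), one has $v_j=u_j$ and $u_j^TNu_l=0$ for all $l$. Equation (9.3) then gives $u_j^TNv_i'=0$. By (F2), the sets $Z_j$ and $S_i'$ are not $N$-adjacent. Since $N_2$ and $N_3$ are Z-matrices, these sets are not $N_2$-adjacent either. Thus, $\gamma_j=0$.

It follows that $v_i'=\phi_i(\eta+c\alpha)$. By (9.3) and (F2), the set $S_i'$ is not $N$-adjacent to $S_j$ for $j\ne i$. It therefore contains none of the cells added to $S_j$, and $S_i'\cap S_j'=\emptyset$.

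Finally, $S_i'$ contains the support of $N_2u_i$. In case (b), this is inherited from $S_i$. In case (a), it holds because $S_i'$ contains $Z_i$ and every index that is $N_2$-adjacent to $Z_i$. The claim is proved.

*Step 3: reaching a leaf.* Fix a leaf $w=t_1\cdots t_d$. Case (a) produces the anchored vector $e_\varnothing+ce_o$. Apply case (b) successively with $t=t_1,\dots,t_d$, noting that $\eta=(I-E)A_t\alpha$. After $l$ applications, the vector vanishes on all words longer than $l$. Among the words of length $l$, it equals $1$ at $t_1\cdots t_l$ and $0$ elsewhere.

The final vector $\alpha$ is separated, and $w$ is the only leaf in its support. By (9.2) and (F2), the number $p_j^HB_wp_i$ is real and nonpositive for $i\ne j$. Since $Q$ does not depend on $w$, statement (i) follows.

*Proof that (iii) implies (i):* The matrix $M_4+3I$ is positive semidefinite with kernel $e_o\otimes\mathcal D^m$. Since $P$ is unitary, $N_4+3I$ is a positive semidefinite Z-matrix. By (F1), its kernel has a nonnegative orthonormal basis $u_1,\dots,u_m$. Write $Pu_i=e_o\otimes p_i$. The vectors $p_i$ are orthonormal, and (9.2) holds as before.

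Choose $c$ so that $cI-N_3$ and $cI-N_4$ are entrywise nonnegative, and fix a leaf $w$. Multiply each $u_i$ by $cI-N_3$. Then read $w$ from left to right, multiplying by $cI-N_4$ for each letter $2$ and by $cI-N_3$ for each letter $3$. The resulting vectors are nonnegative. They equal $\phi_i(\alpha)$ for a common $\alpha$ that is $1$ at $w$ and $0$ at the other leaves. For $i\ne j$, equation (9.2) yields

$$0\le\phi_j(\alpha)^T(cI-N_3)\phi_i(\alpha)=-p_j^HB_wp_i.$$

Hence, $Q=[p_1\ \cdots\ p_m]$ satisfies (i). ■
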